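# The Price of Projection-freeness in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Kretzu gave an algorithm for bandit convex optimization that makes $O(T)$ calls to a linear optimization oracle and has expected regret $O(\sqrt{\kappa n}\,T^{3/4})$. Here $n$ is the dimension and $\kappa$ is the ratio between the radii of the outer and inner balls given to the learner. We prove matching lower bounds. For $\kappa^2n^2\le T\le n^4/(\kappa^2\,\mathrm{polylog}\,n)$, an adaptive adversary forces this regret on every learner that makes at most $T/(\kappa^2\log n)$ calls. It also does so with polynomially many calls if the queries are determined by past plays and losses. These bounds are tight in every parameter, up to an absolute constant. On our hard set, a learner that knows the set avoids the factor $\sqrt\kappa$. Avoiding it through the oracle takes $\tilde\Theta(T)$ randomized calls. With at most $n/2$ calls, the lower bound holds for an oblivious adversary and all $T\ge\kappa^2n^2$.

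## 1 INTRODUCTION

A bandit learner sees only the value of each loss at the point it played. A projection-free learner reaches the feasible set only through a linear optimization oracle. The first restriction forces the learner to explore, and the second limits the points with which it can safely do so. This paper measures the cost of imposing both.

Chen, Zhang and Karbasi [4] combined the gradient estimator of [5] with online Frank-Wolfe [8] and obtained regret $O(T^{4/5})$. Garber and Kretzu [6] grouped the rounds into blocks and obtained, with $O(T)$ oracle calls in expectation, regret of order
$$R\sqrt{nMG/r}\;T^{3/4}.\tag{1}$$
Here the set lies between balls of radii $r$ and $R$, and the losses are $G$-Lipschitz and bounded by $M$. The exponent of $T$ is the same as in [5] and [8], so by this measure the combination is free.

The coefficient in (1) raises a further question. The algorithm explores only with shrunken copies of the given inner ball, which costs a factor $\sqrt{R/r}$. Meanwhile it collects many feasible points from the oracle, and these may be far apart. Could a better learner explore with them instead?

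We show that it cannot, unless it keeps making fresh random queries. Over a polynomial range of horizons, **(1) is the minimax regret in all six parameters**. This holds for every budget from $O((Gr/nM)^2T)$ to $(r/R)^2T/\log n$ calls. It extends to all polynomial budgets when the queries are computed from past plays and losses, as they are in [4, 6]. On our hard set we also determine the rest of the tradeoff, up to a factor $\log^{1/4}n$. See Table 1.

For example, let $M=GR=1$, $R/r=n^{1/4}$ and $T=n^3$, and allow $n^2$ calls. On the hard set, the oracle restriction alone permits regret $O(n^{20/8})$, and bandit feedback alone permits $O(n^{22/8})$. Together they force $\Omega(n^{23/8})$.

The main new tool is a *masking* lemma. A polytope with few vertices is thin in a random direction, yet the values of a linear loss at its vertices reveal the slope quickly. We replace the linear loss by a convex one with nearly the same slope, whose values leak information only in proportion to the polytope's width. The adversary does not see the oracle calls, so it learns the polytope online from the plays.

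Our main theorem uses an adaptive adversary, whereas [6] assumes an oblivious one. We therefore also prove that their algorithm keeps its guarantee against adaptive adversaries. For oblivious adversaries we prove the lower bound (1) only up to $n/2$ calls, and leave larger budgets open.

**Table 1:** Bounds for $M=GR=1$ and $\kappa=R/r$. The rows for Theorem 1 refer to the horizons in Corollary 1.

| RESULT | ADVERSARY | ORACLE CALLS | $\mathbb E[\text{regret}]$ |
|---|---|---|---|
| [6] | Oblivious | $O(T)$ in expectation | $O(\sqrt{\kappa n}\,T^{3/4})$ |
| [14], $n^2\le T\le n^{10/3}$ | Stochastic | Set is known | $\Omega(\sqrt n\,T^{3/4})$ |
| Thm. 1 | Adaptive | $\le T/(\kappa^2\log n)$ | $\Omega(\sqrt{\kappa n}\,T^{3/4})$ |
| Thm. 1 | Adaptive | $\mathrm{poly}(T)$, predictable | $\Omega(\sqrt{\kappa n}\,T^{3/4})$ |
| Thm. 1 | Adaptive | $Q\in[T/\kappa^2,T]$ | $\Omega(\sqrt n\,T/(Q\log n)^{1/4})$ |
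| Thm. 2, $T\ge\kappa^2n^2$ | Oblivious | $\le n/2$ | $\Omega(\sqrt{\kappa n}\,T^{3/4})$ |
| Thm. 3 | Adaptive | $O(T/(\kappa n)^2)$ | $O(\sqrt{\kappa n}\,T^{3/4})$ |

### 1.1 Additional Related Work

**Projection-free lower bounds:** With full information, the rate $T^{3/4}$ was shown to be optimal by Sinha [15], Weibel et al. [16] and Aggarwal [1]. The last of these gives the dimension-free rate $\Theta(GR(\sqrt T+T/Q^{1/4}))$ for $Q$ calls. At $Q=T$ this is below (1) by a factor $\sqrt{nM/(Gr)}$. We use the oracle model of [1] and adapt its hull lemma. Like [1], we use phases with fresh directions and a common comparator.

**Bandit lower bounds:** On a known ball, Rajaraman and Han [14] proved $\Omega(\min\{T,\sqrt n\,T^{3/4},n^{4/3}\sqrt T\})$. Regret $\tilde O(n^{3/2}\sqrt T)$ is attainable on known sets [2]. As reported in [9], a matching adaptive lower bound for $T\ge n^{10}$ appears in [13].

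The closest result on $\kappa$ is due to He and Zhang [9]. For a known set with $\kappa\le\sqrt n$, they force regret $\sqrt\kappa\,(ns)^{1/4}T^{3/4}$ with probability $e^{-s}$ over a range of horizons. At constant probability this is $O(\sqrt n\,T^{3/4})$. None of these bounds involves an oracle budget. Our contribution is the factor by which the oracle raises the expected regret above $\sqrt n\,T^{3/4}$.

**Borrowed techniques:** Hiding a signal behind a steep wall, and bounding the leakage by Fisher information, follows [14] and the van Trees method [7]. Flattening a loss along directions that the learner has not yet seen resembles the wall function of [3]. Our adversary learns the polytope by the counting argument behind the halving algorithm [12].

## 2 PRELIMINARIES

### 2.1 Setting And Assumptions

The learner is given $n,T,r,R,G,M$. An instance consists of a compact convex set $\mathcal K$ with $r\mathcal B^n\subseteq\mathcal K\subseteq R\mathcal B^n$, an oracle that minimizes linear functions over $\mathcal K$, and an adversary. Here $\mathcal B^n$ is the Euclidean unit ball.

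In round $t$ the learner may call the oracle. It then plays $y_t$ and observes $f_t(y_t)$. Each $f_t$ is convex on $\mathbb R^n$. On $\mathcal K$ it satisfies $|f_t|\le M$ and has subgradients of norm at most $G$. The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(y_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary chooses $f_t$ knowing $y_1,\dots,y_{t-1}$. It sees neither $y_t$ nor the oracle calls.

**Definition 1.** A *$Q$-call learner* is a randomized algorithm that, on every instance, almost surely makes at most $Q$ oracle calls and plays only feasible points. Its queries are *predictable* if their timing and directions are deterministic functions of the earlier plays, observed losses and oracle answers.

Computation and memory are unrestricted, and all decision rules are measurable. A learner with predictable queries may still randomize its plays arbitrarily.

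Throughout, we assume that $Q\ge1$, $R\ge4r$, $M\ge GR$, and that $n$ exceeds an absolute constant.

### 2.2 Additional Notation And Definitions

Let $d=n-1$ and $L=\log(nTQ)$. The symbols $O,\Omega,\Theta$ hide only absolute constants. For a symmetric convex body $\mathcal C$, let $\|\cdot\|_{\mathcal C}$ be the norm with unit ball $\mathcal C$, and let $h_{\mathcal C}(u)=\max_{\xi\in\mathcal C}\xi^\top u$.

Let $\gamma=N(0,I_d/d)$. We use three standard facts [11].

- **(G1)** If $F$ is $\Lambda$-Lipschitz, then $\gamma(F>\int F\,d\gamma+a)\le e^{-da^2/(2\Lambda^2)}$ for $a\ge0$.
- **(G2)** If $\gamma(\mathcal C)\ge1/2$, then $\int\mathrm{dist}(\theta,\mathcal C)\,d\gamma\le2/\sqrt d$.
- **(G3)** Let $\psi$ be a probability density with respect to $\gamma$, with $\sqrt\psi$ Lipschitz. For every 1-Lipschitz $F$,
$$\int F\psi\,d\gamma-\int F\,d\gamma\le\frac1d\Big(\int\|\nabla\log\psi\|^2\psi\,d\gamma\Big)^{1/2}.$$

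The last fact is Talagrand's transport inequality followed by Gross's logarithmic Sobolev inequality.

### 2.3 Basic Ingredients

#### 2.3.1 Plays Lie In The Known Hull

The first lemma extends the hull lemma of [1] beyond polytopes.

**Lemma 1.** Almost surely, each play of a $Q$-call learner lies in the convex hull of $r\mathcal B^n$ and the answers received before it.

*Proof.* If $y_t$ is outside this compact hull, some closed halfspace $H$ with rational coefficients contains the hull and excludes $y_t$. Fix $t$ and a rational halfspace $H\supseteq r\mathcal B^n$.

Consider the instance $\mathcal K\cap H$ with the same adversary. Its oracle returns the original answer whenever that answer lies in $H$, and the minimizer of least norm otherwise. With the same random choices, the two runs agree as long as all answers lie in $H$. Feasibility on $\mathcal K\cap H$ shows that the event above has probability zero. There are countably many pairs $(t,H)$. ∎

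We may thus assume that the learner respects the budget and the hull on *every* feedback sequence. It can skip excess calls and replace plays outside the hull by the origin, which almost surely changes nothing on any instance.

#### 2.3.2 Noisy Measurements Of A Gaussian Vector

We add to the losses independent offsets $Z_t$ with density $q(a)=\frac2M\cos^2(\pi a/M)$ on $[-M/2,M/2]$. The variables $S_t=-q'(Z_t)/q(Z_t)$ have mean zero and variance $4\pi^2/M^2\le40/M^2$.

**Lemma 2.** Let $\theta\sim\gamma$ be independent of the offsets. Let $o=(o_t)$ be a finite sequence with $o_t=a_t(\theta;o_{<t})+Z_t$, where the $a_t$ are uniformly Lipschitz in $\theta$. Put $S=\sum_tS_t\nabla_\theta a_t$.

(a) If $F(\theta,o)$ is 1-Lipschitz in $\theta$ and $F(0,o)=0$, then
$$\mathbb EF(\theta,o)\le\mathbb E\int F(\theta',o)\,d\gamma(\theta')+\Big(\frac{40}{M^2d^2}\sum_t\mathbb E\|\nabla_\theta a_t\|^2\Big)^{1/2}.$$

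(b) If $e=e(o)$ satisfies $\|e\|\le1$, then $\mathbb E(\theta^\top e)^2\le\frac1d+\frac1d\mathbb E[(\theta^\top e)(e^\top S)]$.

*Proof.* The likelihood is $p_\theta(o)=\prod_tq(o_t-a_t(\theta;o_{<t}))$. Its square root is bounded and Lipschitz in $\theta$, and $\nabla_\theta\log p_\theta(o)=S$ almost surely. Since $S_t$ is centered and independent of $(\theta,o_{<t})$, the terms of $S$ are orthogonal. Hence $\mathbb E\|S\|^2\le\frac{40}{M^2}\sum_t\mathbb E\|\nabla_\theta a_t\|^2$.

For (a), apply (G3) to the law of $\theta$ given $o$, whose density is proportional to $p_\theta(o)$. Then average over $o$ and use Jensen's inequality.

For (b), apply the identity $\int(\theta^\top e)\psi\,d\gamma=\frac1d\int e^\top\nabla\psi\,d\gamma$ to $\psi(\theta)=(\theta^\top e)p_\theta(o)$, and integrate over $o$. ∎

#### 2.3.3 The Algorithm Of Garber And Kretzu

The algorithm of [6] uses blocks of $K$ rounds, and we start it from $x_0=x_1=0$. In block $m$ it plays $y_t=x_{m-1}+\delta\omega_t$, with $\omega_t$ uniform on the unit sphere. It forms $g_t=\frac n\delta f_t(y_t)\omega_t$ and the block sum $\hat g_m$. The point $x_m$ is computed by conditional gradient steps with line search on
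$$F_m(x)=\eta\sum_{i<m}\hat g_i^\top x+\|x\|^2,\qquad x\in\mathcal K_\delta=(1-\delta/r)\mathcal K,$$
until the duality gap is at most a tolerance $\epsilon_{\rm cg}$. Its queries are predictable, because $\omega_t$ can be recovered from $y_t$.

## 3 CONSTRUCTION AND ANALYSIS

The hard set is the cylinder
$$\mathcal K^*=[-r,R/2]\times(R/2)\mathcal B^d,$$
with any fixed oracle. The theorems are stated in the original units. In the construction and the lower-bound proofs we rescale so that $R=2$ and $G=12$. Then $r\le1/2$ and $M\ge24$.

Write points as $x=(1-s,z)$ and plays as $y_t=(1-s_t,z_t)$, so that $s$ is the depth below the top face. Let $v_1,v_2,\dots$ be the $z$-parts of the oracle answers. A convex combination that gives weight $\lambda$ to the inner ball has depth at least $\lambda/2$. By Lemma 1,
$$z_t=p_t+b_t,\qquad\|b_t\|\le2rs_t,\tag{2}$$
where $p_t$ is the projection of $z_t$ onto the convex hull of $0$ and the $v_i$ received so far.

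**Phases.** There are $k$ phases of $\lfloor T/k\rfloor$ rounds each. Put $\epsilon=1/(2\sqrt k)$. Phase $j$ has a hidden direction $\theta_j\sim\gamma$, a center $w_j=\epsilon\sum_{i<j}\theta_i$, and a target $x_j^*=(1,w_{j+1})$. For a round $t$ of phase $j$, let $u_t=z_t-w_j$. The round is *near* if $\|u_t\|\le3\epsilon$ and $s_t\le6\epsilon$. Only near rounds will carry information about $\theta_j$.

**Candidate polytopes.** Fix a $d^{-1/2}$-net $\mathcal N\subset\mathcal B^d$ of size at most $(3\sqrt d)^d$. For $V\in\mathcal N^Q$, define
$$P_V=\mathrm{conv}(\{0\}\cup V)+\rho\mathcal B^d,\qquad\rho=12\epsilon r+d^{-1/2}.$$
Let $\mathcal V_t$ be the set of tuples $V$ for which $P_V$ contains the $z$-part of every earlier near play.

If the queries are predictable, the adversary can compute the answers that precede $y_t$. In that case $\mathcal V_t$ instead consists of one tuple, obtained by rounding these $v_i$ to $\mathcal N$ and padding with a fixed net point.

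**Directions in which the candidates are thin.** In phase $j$, put
$$H_V(\xi)=\max\{|\xi^\top u|:\ \|u\|\le3\epsilon,\ w_j+u\in P_V\},$$
with $H_V=0$ if there is no such $u$. Let $\mu=\rho+(7+\sqrt{2\log(2Q)})/\sqrt d$ and
$$\mathcal C_t=\Big\{\xi:\ \|\xi\|\le2,\ \ \frac1{|\mathcal V_t|}\sum_{V\in\mathcal V_t}\exp\Big(\frac{d\,(H_V(\xi)-\mu)_+^2}{36\epsilon^2}\Big)\le8\Big\}.\tag{3}$$
Each $H_V$ is a seminorm, so $\mathcal C_t$ is a symmetric convex body.

**The mask.** For a symmetric convex body $\mathcal C$ and $\xi\in\mathcal C$, define
$$\phi_{\mathcal C,\xi}(u)=\max\Big\{g^\top u:\ \tfrac12\|g\|_{\mathcal C}+4\|g+\xi\|\le1\Big\}.\tag{4}$$
This is our convex substitute for the linear function $-\xi^\top u$.

---

**Algorithm 1: Masking Adversary** (parameters $k$ and $\alpha\in(0,1]$)

1. Draw $\theta_1,\dots,\theta_k$ and $Z_1,\dots,Z_T$ independently. If $\|w_j\|>1$ for some $j\le k+1$, use the zero loss throughout.
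2. Otherwise, in round $t$ of phase $j$, let $\xi_t$ be the Euclidean projection of $\theta_j$ onto $\mathcal C_t$, and set
$$\ell_t(x)=\max\big\{\phi_{\mathcal C_t,\xi_t}(z-w_j),\ \ 5\|z-w_j\|+s-6\epsilon\big\},$$
$$f_t(x)=Z_t+\alpha\min_{\lambda\in[0,1]}\big\{\ell_t\big(x-\lambda(x_k^*-x_j^*)\big)+\lambda\epsilon/4\big\}.$$
3. Use the zero loss in leftover rounds, and whenever $\mathcal V_t$ is empty.

---

The minimization over $\lambda$ makes the single point $x_k^*$ almost as good as the target of every phase. With high probability it changes no observed value.

**Theorem 1 (Main theorem).** For every $Q$-call learner there is an adaptive adversary on $\mathcal K^*$ such that
$$\mathbb E[\mathcal R_T]=\Omega\Big(\min\Big\{GRT,\ \ \frac{\sqrt{nMGR}}{\beta^{1/4}}\,T^{3/4},\ \ Mn^{3/2}\sqrt{T/L}\Big\}\Big),$$
where
$$\beta=\min\Big\{1,\ \frac{r^2}{R^2}+\frac{Q\log n}T\Big\}.$$
If the queries are predictable, the bound holds with $\beta=r^2/R^2$.

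**Theorem 2.** If $Q\le n/2$, then for every $Q$-call learner there is an oblivious adversary on $\mathcal K^*$ such that
$$\mathbb E[\mathcal R_T]=\Omega\big(\min\{GRT,\ R\sqrt{nMG/r}\;T^{3/4}\}\big).$$

**Theorem 3.** The following hold against adaptive adversaries.

(a) Let $T\ge(nM/(Gr))^2$. With suitable parameters, on every instance the algorithm of [6] makes at most $Q_0=68(Gr/(nM))^2T$ calls and has $\mathbb E[\mathcal R_T]\le30R\sqrt{nMG/r}\;T^{3/4}$.

(b) For every $Q\le T$, some $Q$-call learner has expected regret $O(\sqrt{nMGR}\;T/Q^{1/4})$ on $\mathcal K^*$.

For the horizons below, the middle term in Theorem 1 is the smallest of the three. Comparing it with Theorem 3 gives the following.

**Corollary 1.** Let the adversary be adaptive, let $Q\ge Q_0$, and suppose that
$$\Big(\frac{nM}{Gr}\Big)^2\le T\le\Big(\frac{n^2Mr}{GR^2L}\Big)^2.$$

- If $Q\le(r/R)^2T/\log n$, or if the queries must be predictable, the minimax regret of $Q$-call learners is $\Theta(R\sqrt{nMG/r}\;T^{3/4})$.
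- If $(r/R)^2T\le Q\le T$, the best regret of a $Q$-call learner on $\mathcal K^*$ is $\sqrt{nMGR}\;T/Q^{1/4}$, up to a factor $O(\log^{1/4}n)$.

### 3.1 Analysis

The first lemma is the heart of the proof. The sensitivity of $-\xi^\top u$ to $\xi$ is $\|u\|$. The mask reduces it to $O(h_{\mathcal C}(u))$.

**Lemma 3 (Masking).** The function $\phi_{\mathcal C,\xi}$ is convex and $(\|\xi\|+1/4)$-Lipschitz. For all $u$ and all $\xi,\xi'\in\mathcal C$,
$$-\xi^\top u\le\phi_{\mathcal C,\xi}(u)\le-\xi^\top u+\|u\|/4,\tag{5}$$
$$|\phi_{\mathcal C,\xi}(u)-\phi_{\mathcal C,\xi'}(u)|\le24\,h_{\mathcal C}(u)\,\|\xi-\xi'\|.\tag{6}$$

*Proof.* The point $g=-\xi$ is feasible in (4), and every feasible $g$ has $\|g+\xi\|\le1/4$. Since $\phi_{\mathcal C,\xi}$ is a maximum of linear functions, this proves everything except (6).

Let $g$ attain $\phi_{\mathcal C,\xi}(u)$, and put $a=4\|\xi-\xi'\|$. The constraint function for $\xi'$ is convex. Its value is at most $1+a$ at $g$ and at most $1/2$ at $-\xi'$. Set
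$$\lambda=\frac{2a}{1+2a},\qquad g'=(1-\lambda)g-\lambda\xi'.$$
Since $(1-\lambda)(1+a)+\lambda/2=1$, the point $g'$ is feasible for $\xi'$. Also $g\in2\mathcal C$, so $g-g'=\lambda(g+\xi')\in3\lambda\mathcal C$. Therefore
$$\phi_{\mathcal C,\xi}(u)-\phi_{\mathcal C,\xi'}(u)\le(g-g')^\top u\le3\lambda h_{\mathcal C}(u)\le6a\,h_{\mathcal C}(u).$$
Exchanging $\xi$ and $\xi'$ completes the proof. ∎

The next lemma shows that the sets $\mathcal C_t$ are large, and yet thin on average in the directions that the learner plays.

**Lemma 4.** On every run satisfying (2), each $\mathcal V_t$ is nonempty, $\gamma(\mathcal C_t)\ge1/2$, and
$$\sum_{t\text{ near}}h_{\mathcal C_t}(u_t)^2=O\big(T(\epsilon^2\beta+L/n)\big).$$

*Proof.* For a near round, let $\pi_t$ be the fraction of $V\in\mathcal V_t$ with $z_t\in P_V$. For predictable queries, (2) gives $\pi_t=1$.

For general queries, round all the $v_i$ of the run to $\mathcal N$. By (2), the resulting tuple is never eliminated. Each near round multiplies $|\mathcal V_t|$ by $\pi_t$, so
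$$\sum_{t\text{ near}}\log(1/\pi_t)\le Qd\log(3\sqrt d).\tag{7}$$

We next bound $\gamma(\mathcal C_t)$. If $H_V$ is not identically zero, then $\|w_j\|\le1+\rho+3\epsilon\le7$, and
$$H_V(\theta)\le|\theta^\top w_j|+\max_{v\in V}|\theta^\top v|+\rho\|\theta\|.$$
The usual bound on a maximum of Gaussians gives $\int H_V\,d\gamma\le\mu$. Since $H_V$ is $3\epsilon$-Lipschitz, (G1) shows that each exponential in (3) exceeds $a\ge1$ with probability at most $a^{-2}$. Its mean is thus at most 2. By Markov's inequality, each of the two constraints in (3) fails with probability at most $1/4$.

Finally, let $t$ be near and $\xi\in\mathcal C_t$. For a fraction $\pi_t$ of the tuples we have $H_V(\xi)\ge|\xi^\top u_t|$. Hence (3) implies
$$h_{\mathcal C_t}(u_t)\le\mu+6\epsilon\sqrt{\log(8/\pi_t)/d}.$$
Square and sum, using (7) and $\mu^2=O(\epsilon^2r^2+L/n)$. The total is
$$O(T\epsilon^2r^2+TL/n+\epsilon^2Q\log n),$$
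and the last term is absent for predictable queries. The case $\beta=1$ follows from $h_{\mathcal C_t}(u_t)\le2\|u_t\|\le6\epsilon$. ∎

We now fix the parameters. For a small absolute constant $c_0\le1/3$, let
$$\nu=\min\Big\{1,\ \Big(\frac{M^2n^2}{\beta T}\Big)^{1/4},\ \Big(\frac{M^2n^3}{TL}\Big)^{1/2}\Big\},$$
$$k=\min\Big\{\lceil\nu^{-2}\rceil,\ \max\Big\{1,\Big\lfloor\frac d{1200L}\Big\rfloor\Big\}\Big\},\qquad\alpha=\frac{c_0\nu}\epsilon.$$
In our units, Theorem 1 asserts regret $\Omega(\nu T)$. The definitions give
$$\alpha\le1,\qquad\epsilon\ge\frac1{2\sqrt n},\qquad\epsilon^2=O(\nu^2+L/n).\tag{8}$$
If $k>1$, then $L\le n$ and so $\nu^{-2}\le T$. Thus $k\le T$ in all cases, and the phases cover $T'\ge T/2$ rounds.

For the analysis we define an *ideal game*. It omits the test in step 1 and gives the learner the feedback $\alpha\ell_t(y_t)+Z_t$. Through phase $j$, this game does not depend on $\theta_{j+1},\dots,\theta_k$. The next lemma shows that in it the learner falls behind the targets.

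**Lemma 5.** In the ideal game there is a random variable $X\le7\epsilon T'$ with $\mathbb EX\ge\epsilon T'/2$ such that
$$\sum_{j=1}^k\ \sum_{t\in\text{phase }j}\big(\ell_t(y_t)-\ell_t(x_j^*)\big)\ge X.$$

*Proof.* Fix a phase $j$. Condition on the learner's random seed, on $\theta_1,\dots,\theta_{j-1}$, and on the offsets of earlier phases. Then $y_t$ and $\mathcal C_t$ are functions of the earlier observations in the phase.

If round $t$ is not near, then $5\|u_t\|+s_t-6\epsilon\ge3\|u_t\|$, whereas the mask is at most $\frac94\|u_t\|$. So $\ell_t(y_t)$ is nonnegative and does not depend on $\theta_j$. If the round is near, then $\ell_t(y_t)$ is $24h_{\mathcal C_t}(u_t)$-Lipschitz in $\theta_j$, by (6) and because projection is 1-Lipschitz.

Let $D_t=\|\theta_j-\xi_t\|=\mathrm{dist}(\theta_j,\mathcal C_t)$. Let $\bar u_t=u_t$ in near rounds and $\bar u_t=0$ otherwise. Apply Lemma 2(a) to $D_t$ and to $\theta_j^\top\bar u_t/(3\epsilon)$, use (G2), and remove the conditioning by Jensen's inequality. This gives
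$$\mathbb ED_t\le2/\sqrt d+\Delta_j,\qquad\mathbb E[\theta_j^\top\bar u_t]\le3\epsilon\Delta_j,\tag{9}$$
where
$$\Delta_j^2=\frac{40\cdot24^2\alpha^2}{M^2d^2}\ \mathbb E\sum_{t\text{ near, in phase }j}h_{\mathcal C_t}(u_t)^2.$$
By Lemma 4, (8), $1/k=4\epsilon^2$ and $\beta\le1$,
$$\frac1k\sum_j\Delta_j^2=O\Big(\frac{c_0^2\nu^2T}{M^2n^2}\Big(\nu^2\beta+\frac Ln\Big)\Big)=O(c_0^2).$$
We choose $c_0$ so that $\frac1k\sum_j\Delta_j\le1/64$.

We now compare the losses. By (5), every round has $\ell_t(y_t)\ge-\xi_t^\top\bar u_t$. Since $\xi_t$ is a projection onto a convex set containing $0$,
$$\xi_t^\top\theta_j\ge\|\xi_t\|^2\ge2\|\xi_t\|-1\ge2\|\theta_j\|-2D_t-1.$$
At $x_j^*$ we have $s=0$ and $z-w_j=\epsilon\theta_j$. Writing $E_j=|\|\theta_j\|-1|$, we obtain from (5)
$$\ell_t(x_j^*)\le\epsilon\max\big\{1-\tfrac74\|\theta_j\|+2D_t,\ 5\|\theta_j\|-6\big\}\le\epsilon\big(-\tfrac34+5E_j+2D_t\big).$$
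So we may take $X=\sum_tX_t$, where
$$X_t=-\xi_t^\top\bar u_t+\epsilon\big(\tfrac34-5E_j-2D_t\big)\le7\epsilon.$$
We have $\xi_t^\top\bar u_t\le\theta_j^\top\bar u_t+3\epsilon D_t$ and $\mathbb EE_j\le\mathbb E|\|\theta_j\|^2-1|\le\sqrt{2/d}$. Together with (9), these give
$$\mathbb EX_t\ge\epsilon\big(\tfrac34-8\Delta_j-18/\sqrt d\big).$$
Summing yields $\mathbb EX\ge\epsilon T'(\frac58-18/\sqrt d)\ge\epsilon T'/2$ for large $n$. ∎

It remains to pass from the ideal game to the real one.

*Proof of Theorem 1.* We first check that Algorithm 1 produces admissible losses. Each $\ell_t$ is convex and 6-Lipschitz on $\mathbb R^n$, and the minimization over $\lambda$ preserves both properties. On $\mathcal K^*$, the minimum is at most $\ell_t(x)\le12$. It is at least $-6\epsilon\ge-3$, because the shift leaves $s\ge0$ unchanged. Hence $|f_t|\le M/2+12\le M$.

Run the real and ideal games with the same random choices, and put $\zeta_j=x_k^*-x_j^*$. In the ideal game, let $g_t$ be the subgradient of least norm of $\ell_t$ at $y_t$. Let $\mathcal E$ be the event that all $\|w_j\|\le1$ and that $g_t^\top\zeta_j\le\epsilon/4$ for every round $t$ of every phase $j$.

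Each $w_j$ is a centered Gaussian with covariance at most $I/(4d)$, so $\Pr(\|w_j\|>1)\le e^{-d/2}$ by (G1). If $k=1$, then $\zeta_1=0$. Otherwise $\epsilon^2d\ge300L$. For $t$ in phase $j$, the vector $\zeta_j$ is independent of $g_t$ and is a centered Gaussian with covariance at most $I/(4d)$. Since $\|g_t\|\le6$,
$$\Pr(g_t^\top\zeta_j>\epsilon/4)\le e^{-\epsilon^2d/288}\le\frac1{nT}.$$
Thus $\Pr(\mathcal E^c)\le2/n$ for large $n$.

On $\mathcal E$, for every $\lambda\in[0,1]$,
$$\ell_t(y_t-\lambda\zeta_j)+\lambda\epsilon/4\ge\ell_t(y_t)+\lambda(\epsilon/4-g_t^\top\zeta_j)\ge\ell_t(y_t).$$
By induction on $t$, the two games therefore have the same plays and observations on $\mathcal E$. On this event we also have $x_k^*\in\mathcal K^*$, and taking $\lambda=1$ gives
$$f_t(x_k^*)\le Z_t+\alpha\big(\ell_t(x_j^*)+\epsilon/4\big).$$
Hence $\mathcal R_T\ge\alpha(X-\epsilon T'/4)$ on $\mathcal E$. The range of the losses gives $\mathcal R_T\ge-15\alpha T'$ always. By Lemma 5 and (8), for large $n$,
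$$\mathbb E[\mathcal R_T]\ge\alpha T'\Big(\frac\epsilon4-\frac2n(7\epsilon+15)\Big)\ge\frac{\alpha\epsilon T'}8\ge\frac{c_0}{16}\,\nu T.\qquad∎$$

### 3.2 Oblivious Adversaries

With at most $n/2$ calls, the answers span only about half of the dimensions. The remaining ones can be explored only through the inner ball, so no mask is needed.

*Proof of Theorem 2.* Draw $\theta\sim\gamma$, and set
$$\epsilon=\frac1{40}\min\Big\{1,\Big(\frac{M^2n^2}{r^2T}\Big)^{1/4}\Big\},\qquad\ell(x)=\max\{-\epsilon\theta^\top z,\ s-2\epsilon\}.$$
The adversary uses $f_t=\ell+Z_t$ if $\|\theta\|\le2$, and zero losses otherwise. These losses are admissible. We fix the learner's seed and analyze the game with feedback $\ell(y_t)+Z_t$ for all $\theta$. It agrees with the real game when $\|\theta\|\le2$.

Let $\lambda_t$ be the indicator that the first term of $\ell(y_t)$ is strictly larger than the second. Almost surely $\nabla_\theta\ell(y_t)=-\epsilon\lambda_t(p_t+b_t)$. The vector $S$ of Lemma 2 is therefore
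$$S=S'-\epsilon\sum_tS_t\lambda_tp_t,\qquad\text{where }S'=-\epsilon\sum_tS_t\lambda_tb_t.$$
If $\lambda_t=1$, then $s_t\le\epsilon(2+\|\theta\|)$. By (2), orthogonality and $\mathbb E(2+\|\theta\|)^2\le9$,
$$\mathbb E\|S'\|^2\le1440\,T\epsilon^4r^2/M^2\le(0.03d)^2.$$

Apply Gram–Schmidt to $v_1,v_2,\dots$ to get $e_1,\dots,e_Q$. Put $e_i=0$ if call $i$ is not made or adds no dimension. Let $\Pi$ be the orthogonal projection onto their span.

The product $e_i^\top p_t$ vanishes unless call $i$ precedes $y_t$. That event is determined by the observations before round $t$, and on it so is $e_i$. Since $S_t$ is centered and independent of $\theta$ and these observations,
$$\mathbb E\big[(\theta^\top e_i)\,S_t\lambda_t\,e_i^\top p_t\big]=0.$$
So $S$ may be replaced by $S'$ when we apply Lemma 2(b) to $e_i$. Summing over $i$, the quantity $A=(\mathbb E\|\Pi\theta\|^2)^{1/2}$ satisfies
$$A^2\le\frac Qd+\frac1d\mathbb E[(\Pi\theta)^\top S']\le\frac Qd+0.03A.$$
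Thus $A\le\sqrt{Q/d}+0.03\le0.75$ for large $n$.

If $s_t\ge2\epsilon$, then $\ell(y_t)\ge0$. Otherwise $\|b_t\|\le2\epsilon$. In both cases $\ell(y_t)\ge-\epsilon\|\Pi\theta\|-2\epsilon^2\|\theta\|$. When $\|\theta\|\le2$, the point $(1,\theta/\|\theta\|)$ has loss $-\epsilon\|\theta\|$. For large $n$ we have $\mathbb E[\|\theta\|\mathbf 1\{\|\theta\|\le2\}]\ge0.9$, and hence
$$\mathbb E[\mathcal R_T]\ge\epsilon T\big(0.9(1-2\epsilon)-0.75\big)\ge\epsilon T/10.\qquad∎$$

### 3.3 Matching Upper Bounds

Part (a) of Theorem 3 is the analysis of [6] with longer blocks, a worst-case count of the calls, and one extra martingale term.

*Proof of Theorem 3(a).* Let $\tau=\sqrt{nM/(Gr)}\,T^{-1/4}\le1$, and set
$$\delta=r\tau,\qquad K=\lceil\tau^2T\rceil,\qquad\eta=\frac R{G\tau T},\qquad\epsilon_{\rm cg}=R^2\tau^2.$$
Then $K\le2\tau^2T$, and there are at most $2T/K\le2\tau^{-2}$ blocks.

We first count the calls. After $i\ge1$ conditional gradient steps, the error in $F_m$ is at most $16R^2/(i+2)$ [10, Theorem 1]. It is thus at most $\epsilon_{\rm cg}$ after $\lceil16\tau^{-2}\rceil$ steps. Each later step whose gap exceeds $\epsilon_{\rm cg}$ lowers $F_m$ by at least $\epsilon_{\rm cg}^2/(16R^2)$, as the step size $\epsilon_{\rm cg}/(8R^2)$ shows. A block therefore uses at most $32\tau^{-2}+2$ calls. The total is at most $68\tau^{-4}=Q_0$.

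For the regret, let $\nabla_t$ be the conditional mean of $g_t$ given the past and $f_t$. It is the gradient at $x_{m-1}$ of the average of $f_t$ over a ball of radius $\delta$ [5], so $\|\nabla_t\|\le G$. The vectors $g_t-\nabla_t$ are martingale differences, and
$$\mathbb E\|g_t\|^2\le(nM/\delta)^2=G^2\tau^2T\le G^2K.$$
It follows that
$$\mathbb E\|\hat g_m\|^2\le4K^2G^2,\qquad\mathbb E\Big\|\sum_t(g_t-\nabla_t)\Big\|\le G\tau T.$$

Let $\bar x_m$ be the exact minimizer of $F_m$. On every run, the inequalities in the proof of [6, Lemma 6] give $\|x_m-\bar x_m\|\le R\tau$, $\|\bar x_m-\bar x_{m+1}\|\le\eta\|\hat g_m\|$, and
$$\sum_m\hat g_m^\top(\bar x_m-x)\le\frac{4R^2}\eta+\eta\sum_m\|\hat g_m\|^2\qquad\text{for all }x\in\mathcal K_\delta.$$
For $t$ in block $m$, write
$$\nabla_t^\top(x_{m-1}-x)=\nabla_t^\top(x_{m-1}-\bar x_m)+g_t^\top(\bar x_m-x)+(\nabla_t-g_t)^\top\bar x_m+(g_t-\nabla_t)^\top x.$$
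Sum over $t$, maximize over $x\in\mathcal K_\delta$, and take expectations. The four terms contribute at most $5$, $20$, $0$ and $1$ times $GR\tau T$. Exploration, smoothing and shrinking the set add at most $(3\delta+\delta R/r)GT\le4GR\tau T$. The total is $30GR\tau T$. ∎

*Proof of Theorem 3(b).* The cylinder lies between the balls of radii $R/4$ and $R$ centered at $(R/4,0)$. The learner simulates the algorithm of part (a) on $\mathcal K^*$ around this center, which requires no oracle calls.

In each round it explores independently with probability $p=Q/(16T)$, and then divides the gradient estimate by $p$. Otherwise it plays the block's center and uses the estimate $0$. The estimates keep their means, and their second moments grow by a factor $1/p$. The proof of (a) therefore applies with $M/\sqrt p$ in place of $M$ and $R/4$ in place of $r$. It gives regret at most $30GR\tau T$, where
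$$\tau=\sqrt{4nM/(GR)}\,(pT)^{-1/4}.$$
If $\tau>1$, playing the origin already achieves this bound, so assume $\tau\le1$.

To be feasible on every instance, the learner certifies each new point before playing it. Let $e$ be a unit vector parallel to the point's $z$-part. On $\mathcal K^*$, the four queries $(\pm1,\pm e)$ have unique answers, and their hull contains the point. If an answer is not the expected one, or the budget would be exceeded, the learner plays the origin from then on.

There are at most $2\tau^{-2}\le pT$ blocks. By Chebyshev's inequality, there are at most $3pT$ exploration rounds except with probability $1/(4pT)$. Outside this event, $16pT=Q$ calls suffice. The event adds at most $GRT/(pT)\le GR\tau T$ to the expected regret. The total is $O(GR\tau T)=O(\sqrt{nMGR}\;T/Q^{1/4})$. ∎
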